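# A SHORT PROOF OF STRONG CONVERGENCE FOR THE TSENG–YAMADA METHOD WITH ARMIJO-LIKE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Tong combined Tseng's extragradient method, an Armijo-like line search and Yamada's hybrid steepest descent method. For a solvable monotone Lipschitz variational inequality in a real Hilbert space, and for descent steps that tend to zero and are not summable, they proved strong convergence to the solution selected by a strongly monotone Lipschitz operator. We give a short self-contained proof of this theorem under the same hypotheses. It rests on one inequality and one subsequence argument. It needs no preliminary bound on the iterates, no division into cases, and none of the lemmas on real sequences due to Xu, Maingé or Saejung and Yotkaew. The companion weak convergence theorem is also proved.

**Keywords.** Variational inequality; Tseng's extragradient method; Hybrid steepest descent method; Armijo-like step size; Strong convergence.

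**2010 Mathematics Subject Classification.** 47H05, 47J20, 65K15.

## 1. INTRODUCTION

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The variational inequality for an operator $A:H\to H$ asks for a point $p\in C$ with

$$\langle Ap,u-p\rangle\ge 0,\quad \forall u\in C. \tag{1.1}$$

We write $S=VI(C,A)$ for its solution set.

When $A$ is monotone and $L$-Lipschitz continuous, the extragradient method of Korpelevich [1] solves (1.1) with two projections per step. Tseng [2] reduced this to one:

$$\begin{cases} y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=y_n-\lambda_n(Ay_n-Ax_n),\end{cases} \tag{1.2}$$

with $x_{n+1}=z_n$. If $\lambda_n$ is found by backtracking, then $L$ need not be known; see [2] and Thong and Hieu [3].

To obtain convergence in norm, Tian and Tong [4] followed (1.2) by a step of Yamada's hybrid steepest descent method [5]:

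$$x_{n+1}=(I-\beta\alpha_nF)z_n, \tag{1.3}$$

where $F$ is $\eta$-strongly monotone and $k$-Lipschitz continuous. Their main result [4, Theorem 3.6] assumes $S\neq\emptyset$, $0<\beta<2\eta/k^2$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It states that $\{x_n\}$ converges strongly to the unique point $q\in S$ satisfying

$$\langle Fq,p-q\rangle\ge0,\quad\forall p\in S. \tag{1.4}$$

The proof in [4] has four stages:

1. an estimate of the contraction constant of $I-\beta\alpha_nF$;
2. an induction showing that $\{x_n\}$ is bounded;
3. two different recursions for $\|x_n-q\|^2$;
4. a discussion of two cases, one settled by Xu's lemma [6] and the other by Maingé's lemma [7].

The most economical version of this argument that we know replaces the last stage by a lemma of Saejung and Yotkaew [8]. Tan, Liu and Qin [9] proceed in this way for a closely related inertial method. The first three stages remain, and the work of the fourth is moved into the lemma. Related general theorems for sequences of quasi-nonexpansive mappings were given by Aoyama and Kohsaka [10], and, under a stronger regularity condition, by Gibali, Reich and Zalas [11, Theorem 2.17].

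We replace all four stages by a single claim. Put $d_n=\|x_n-q\|^2$. Then, for each $\varepsilon>0$ and all sufficiently large $n$,

$$d_{n+1}\le\max\{\varepsilon,\ d_n-\eta\varepsilon\beta\alpha_n\}. \tag{1.5}$$

Since $\sum\alpha_n=\infty$, this gives $d_n\to0$ at once. To prove (1.5), we look at the indices where it fails. At those indices a single inequality shows that the points $z_n$ are bounded, that $x_n-y_n\to0$, and that (1.4) is violated at a weak cluster point.

Several of the ideas have antecedents. Examining only the indices at which the distance fails to decrease is the idea of [7, 8]. Playing a guaranteed decrease outside a small neighbourhood against a divergent series of steps is classical for subgradient methods [12]. A kindred level-crossing argument for Halpern iterations in $\mathbb R^n$ appears in Barros, Guigues, Behling and Santos [13, Lemma 3.1]. Our lemmas and the weak convergence argument are standard, and we prove them to keep the paper self-contained. The contribution is the proof of Theorem 3.6.

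Section 2 collects two preliminary facts. Section 3 proves the weak and the strong convergence theorems. Section 4 gives two examples that can be solved by hand, and Section 5 concludes.

## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We make the following standing assumptions, where $L,\eta,k>0$.

- For all $x,y\in H$, we have $\langle Ax-Ay,x-y\rangle\ge0$ and $\|Ax-Ay\|\le L\|x-y\|$. The set $S$ is nonempty.
- For all $x,y\in H$, we have $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ and $\|Fx-Fy\|\le k\|x-y\|$.

Only textbook facts are taken for granted. Bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The projection onto a nonempty closed convex set $D$ is nonexpansive and is characterized by

$$w=P_Dx\iff w\in D\ \text{ and }\ \langle x-w,w-u\rangle\ge0,\quad\forall u\in D. \tag{2.1}$$

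We also use Banach's contraction principle, solely to define $q$.

**Lemma 2.1** (Minty [14]). *We have $S=\{p\in C:\langle Au,p-u\rangle\le0\ \ \forall u\in C\}$. In particular, $S$ is closed and convex.*

*Proof.* The inclusion $\subset$ follows from monotonicity. Conversely, let $p$ belong to the right-hand side and let $v\in C$. Taking $u=p+s(v-p)$ with $0<s\le1$ gives $\langle A(p+s(v-p)),v-p\rangle\ge0$. Now let $s\to0$. $\square$

**Lemma 2.2.** *If $0<\beta<2\eta/k^2$, then $P_S(I-\beta F)$ has a unique fixed point $q$, and $q$ is the unique point of $S$ satisfying (1.4).*

*Proof.* Expanding the square gives

$$\|(I-\beta F)x-(I-\beta F)y\|^2\le(1-2\beta\eta+\beta^2k^2)\|x-y\|^2,$$

so $P_S(I-\beta F)$ is a contraction. By (2.1), its fixed points are exactly the points of $S$ satisfying (1.4). $\square$

## 3. MAIN RESULTS

We treat both algorithms of [4]. There they are stopped when $y_n=x_n$, and the convergence theorems concern the infinite sequences they generate. We omit the stopping test. This covers all those sequences, and also the runs that would have been stopped (see Example 4.1).

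### 3.1. The weak convergence theorem

**Algorithm 3.1.**

*Step 1.* Fix $x_0\in H$, $\gamma>0$ and $l,\mu\in(0,1)$.

*Step 2.* Given $x_n$, let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which the point $y=P_C(x_n-\lambda Ax_n)$ satisfies

$$\lambda\|Ax_n-Ay\|\le\mu\|x_n-y\|. \tag{3.1}$$

Define $y_n$ and $z_n$ by (1.2).

*Step 3.* Put $x_{n+1}=(1-\alpha_n)x_n+\alpha_nz_n$, increase $n$ by one and go to Step 2.

The next two lemmas involve only Step 2, so they hold for an arbitrary sequence $\{x_n\}\subset H$.

**Lemma 3.2.** *The step size $\lambda_n$ exists, and $\lambda_n\ge\min\{\gamma,\mu l/L\}$.*

*Proof.* Every $\lambda\le\mu/L$ passes the test (3.1), so the search ends. Either $\lambda_n=\gamma$, or $\lambda_n/l$ was rejected and hence exceeds $\mu/L$. $\square$

**Lemma 3.3** (cf. [2, 3]).

(i) *For every $p\in S$,*

$$\|z_n-p\|^2\le\|x_n-p\|^2-(1-\mu^2)\|x_n-y_n\|^2.$$

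(ii) *If $x_n-y_n\to0$ along a subsequence, and $x_n\rightharpoonup p$ or $z_n\rightharpoonup p$ along it, then $p\in S$.*

*Proof.* The test (3.1) says that $\|z_n-y_n\|\le\mu\|x_n-y_n\|$. Since $x_n-\lambda_nAx_n-y_n=x_n-z_n-\lambda_nAy_n$, property (2.1) and monotonicity give

$$\langle x_n-z_n,y_n-u\rangle\ge\lambda_n\langle Ay_n,y_n-u\rangle\ge\lambda_n\langle Au,y_n-u\rangle,\quad\forall u\in C. \tag{3.2}$$

(i) For $u=p\in S$, the right-hand side of (3.2) is nonnegative. Therefore

$$\begin{aligned}\|x_n-p\|^2-\|z_n-p\|^2&=\|x_n-y_n\|^2-\|z_n-y_n\|^2+2\langle x_n-z_n,y_n-p\rangle\\&\ge(1-\mu^2)\|x_n-y_n\|^2.\end{aligned}$$

(ii) Along the subsequence, $z_n-y_n\to0$ as well. Hence $x_n-z_n\to0$ and $y_n\rightharpoonup p$, so $p\in C$. Divide (3.2) by $\lambda_n$ and pass to the limit, using Lemma 3.2. We get $\langle Au,p-u\rangle\le0$ for all $u\in C$, and Lemma 2.1 gives $p\in S$. $\square$

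The following theorem contains [4, Theorem 3.4]. Its proof is Opial's argument [15], and it is not used later.

**Theorem 3.4.** *Let $A$ be monotone and Lipschitz continuous with $S\ne\emptyset$, and let $\alpha_n\in[a,1]$ for some $a>0$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* For $p\in S$, convexity of $\|\cdot\|^2$ and Lemma 3.3(i) give

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a(1-\mu^2)\|x_n-y_n\|^2.$$

Thus $\|x_n-p\|$ converges, $\{x_n\}$ is bounded and $x_n-y_n\to0$. By Lemma 3.3(ii), all weak cluster points of $\{x_n\}$ lie in $S$. If $p,p'$ are two of them, then $\|x_n-p\|^2-\|x_n-p'\|^2$ converges, and hence so does $\langle x_n,p'-p\rangle$. It follows that $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, that is, $p=p'$. $\square$

### 3.2. The strong convergence theorem

**Algorithm 3.5.**

*Steps 1 and 2.* As in Algorithm 3.1.

*Step 3.* Put $x_{n+1}=(I-\beta\alpha_nF)z_n$, increase $n$ by one and go to Step 2.

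**Theorem 3.6** ([4, Theorem 3.6]). *Let $A$ be monotone and Lipschitz continuous with $S\neq\emptyset$, and let $F$ be $\eta$-strongly monotone and $k$-Lipschitz continuous. Suppose that $0<\beta<2\eta/k^2$, $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm 3.5 converges strongly to $q=P_S(I-\beta F)q$.*

*Proof.* Put $t_n=\beta\alpha_n$, $d_n=\|x_n-q\|^2$ and $s_n=\|z_n-q\|$. By Step 3,

$$d_{n+1}=s_n^2-2t_n\langle Fz_n,z_n-q\rangle+t_n^2\|Fz_n\|^2.$$

Bound the first term by Lemma 3.3(i), and the other two by means of

$$\langle Fz_n,z_n-q\rangle\ge\eta s_n^2+\langle Fq,z_n-q\rangle,\qquad\|Fz_n\|^2\le2k^2s_n^2+2\|Fq\|^2.$$

This yields

$$\frac{d_n-d_{n+1}}{t_n}\ge(1-\mu^2)\frac{\|x_n-y_n\|^2}{t_n}+2(\eta-k^2t_n)s_n^2+2\langle Fq,z_n-q\rangle-2t_n\|Fq\|^2. \tag{3.3}$$

Fix $\varepsilon>0$. We claim that, for all $n$ from some index $N$ on,

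$$d_{n+1}\le\max\{\varepsilon,\ d_n-\eta\varepsilon t_n\}. \tag{3.4}$$

Suppose that (3.4) fails for all $n$ in an infinite set $J$. For $n\in J$, we then have $d_{n+1}>\varepsilon$, and the left-hand side of (3.3) is less than $\eta\varepsilon$. As soon as $2k^2t_n\le\eta$, it follows that

$$(1-\mu^2)\frac{\|x_n-y_n\|^2}{t_n}+\eta s_n^2-2\|Fq\|s_n\le\eta\varepsilon+2\beta\|Fq\|^2,\quad n\in J.$$

So both $s_n$ and $\|x_n-y_n\|^2/t_n$ are bounded on $J$. In particular, $x_n-y_n\to0$ along $J$. After shrinking $J$, we may assume that $z_n\rightharpoonup p$ along $J$, and $p\in S$ by Lemma 3.3(ii).

Moreover, $x_{n+1}-z_n=-t_nFz_n\to0$ along $J$, so $d_{n+1}>\varepsilon$ gives $\liminf_{n\in J}s_n^2\ge\varepsilon$. Taking the lower limit along $J$ in (3.3) and using (1.4), we obtain

$$\eta\varepsilon\ge2\eta\varepsilon+2\langle Fq,p-q\rangle\ge2\eta\varepsilon,$$

which is absurd. This proves the claim.

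Iterating (3.4) gives

$$d_{n+1}\le\max\Big\{\varepsilon,\ d_N-\eta\varepsilon\sum_{i=N}^nt_i\Big\},\quad n\ge N.$$

Since $\sum t_i=\infty$, the right-hand side equals $\varepsilon$ for large $n$. As $\varepsilon>0$ was arbitrary, $x_n\to q$. $\square$

**Remark 3.7.** Once $q$ is known to exist, the proof uses neither the continuity of $F$ nor the bound $\beta<2\eta/k^2$. Let $\beta>0$, let $F:H\to H$ be any mapping, and let $q\in S$ satisfy (1.4). Suppose that there are $\eta,K>0$ such that, for all $x\in H$,

$$\langle Fx-Fq,x-q\rangle\ge\eta\|x-q\|^2,\qquad\|Fx\|\le K(1+\|x-q\|).$$

Under the same assumptions on $A$ and $\{\alpha_n\}$, we still have $x_n\to q$. The only change is that the bound on $\|Fz_n\|^2$ becomes $2K^2s_n^2+2K^2$.

## 4. EXAMPLES

In both examples $H=\mathbb R$, $A=0$ and $\beta=\eta=k=1$. Thus $S=C$ and $y_n=z_n=P_Cx_n$.

**Example 4.1.** Let $C=\mathbb R$, $Fx=x$ and $x_0=1$, so that $q=0$. Since $y_0=x_0$, the stopping test would return the point $1$, which solves (1.1) but not (1.4). Without the test, $x_{n+1}=\prod_{i=0}^n(1-\alpha_i)\to q$. The test should therefore be omitted when the aim is to compute $q$.

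**Example 4.2.** Let $C=[0,\infty)$, $Fx=x+1$ and $x_0=-1$. Then $q=0$, $z_n=0$ and $x_{n+1}=-\alpha_n$ for all $n$. For the admissible choice $\alpha_n=(2+(-1)^n)/(n+4)$, the sequence $\{d_n\}$ increases infinitely often. So the first entry of the maximum in (3.4) cannot be dropped.

## 5. CONCLUSION

We have proved the weak and the strong convergence theorems of Tian and Tong under their original hypotheses. Given the standard properties of Tseng's step, strong convergence follows from inequality (3.3) alone. Boundedness is needed only at the indices where the decrease (3.4) fails, and at those indices (3.3) supplies it. This removes the boundedness induction, the second recursion, the case distinction and the auxiliary lemmas on real sequences.
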